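\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\par\textbf{Step #1:} }

\begin{document}

\title{Cluster formation in iterated Mean Field Games can take a tower of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the speed of cluster formation in the one-dimensional iterated mean field game of Graber, Matter, Morales and North. We work with smooth attractive kernels satisfying a fold condition, such as a Gaussian with a steep smooth cutoff, and with any time horizon in their well-posedness range. We construct an open set of positive continuous densities on an interval, containing smooth ones, for which the population converges to three strictly separated clusters and the error after $k$ rounds is comparable to $\theta^{\log^*k}$, with $0<\theta<1$. Reaching accuracy $\epsilon$ therefore takes a number of rounds that is a tower of exponentials of height proportional to $\log(1/\epsilon)$. For the same populations, discretizing the initial measure on an evenly spaced grid admits no better error bound in terms of the inverse mesh.
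\end{abstract}
\keywords{mean field games, bounded confidence, metastability, lower bounds}
\maketitle

\section{Introduction}

In a mean field game, each member of a continuum of players responds optimally to the distribution of all the others \cite{LL}. Graber, Matter, Morales and North \cite{GMMN} proposed such a game as a model of coalition building. A player who changes opinion from $x\in\R$ to $y\in\R$ pays
\[
\frac{|x-y|^2}{2t}+G(y,m),\qquad G(y,m)=\int\varphi(y-z)\,dm(z),
\]
where $m$ is the final distribution and $\varphi$ is an even potential well supported in $[-r,r]$. For a short horizon $t$, each initial distribution $m_0$ has a unique equilibrium final distribution $E(m_0)$. Playing repeatedly produces the dynamical system
\begin{equation}\label{eq:system}
m_{k+1}=E(m_k),\qquad k=0,1,2,\dots
\end{equation}
For a fixed finite number of players, \cite[Section 3]{GMMN} shows that the fixed points are clusters at mutual distances at least $r$. When these distances exceed $r$, the fixed point is called \emph{sufficiently spread out}, and the linearized map is a strict contraction apart from translations of the clusters. Continuous populations are simulated in \cite{GMMN} by placing them on an evenly spaced grid.

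One would like to extend this theory by a rate of convergence for regular densities, and by an error bound for the clusters computed on a grid. We show that, in the class of kernels of \cite{GMMN}, any such bounds must be extraordinarily weak. Write $\log^*x$ for the number of times the logarithm must be applied to bring $x$ to at most $1$. Under Assumptions \ref{as:kernel} and \ref{as:fold} below, which hold for suitably truncated Gaussians, our contributions are the following.
\begin{enumerate}
\item We construct an interval $I$ and a nonempty set $\mathcal U$ of positive continuous probability densities on $I$, open in the uniform norm, such that every orbit starting in $\mathcal U$ converges to a sufficiently spread out fixed point $m_\infty$ with three clusters, and
\[
C_*^{-1}\theta^{\log^*k}\le W_1(m_k,m_\infty)\le C_*\theta^{\log^*k}\qquad\text{for all }k\ge1.
\]
Here $\theta\in(0,1)$ is an explicit function of the three limiting masses (Theorem \ref{thm:rate}).
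\item For each such population and each $\bar h\le1$, we find a grid of mesh at most $\bar h$ whose orbit never comes within $C_*^{-1}\theta^{\log^*(1/\bar h)}$ of $m_\infty$ (Theorem \ref{thm:grid}).
\end{enumerate}
The error in (1) decays more slowly than $1/\log\log\cdots\log k$, for any fixed number of logarithms. A single long delay is easy to arrange, by placing two players at a distance just below $r$. Here one fixed smooth population generates infinitely many delays, and so do all nearby densities.

The mechanism is a tug of war over the middle cluster. If the gap on one side exceeds a critical width, the cost $G$ has a local minimum in that gap, which we call a pocket. The few players caught in the pocket pull the two adjacent clusters together until the pocket disappears. This displaces the middle cluster and opens a pocket on the other side. If that happens around round $T$, the other gap has been draining for $T$ rounds, so the new pocket catches a mass exponentially small in $T$. The next pull therefore takes exponentially longer. The displacements, however, shrink only by a constant factor.

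The system \eqref{eq:system} belongs to the family of bounded confidence models. Convergence to clusters is known for continuum versions of these models \cite{BHT,CFT}, and rates for finitely many agents appear in \cite{JM}. The idea that a light group slowly draws two heavy clusters together is found in Lorenz \cite{Lo} and in Blondel, Hendrickx and Tsitsiklis \cite{BHT}. The latter is the work closest to our mechanism. It identifies a critical gap depending on the cluster masses, but there the light group is held when the gap is \emph{below} the critical width, so that a pull ends in a merger. In our setting each pull stops itself and triggers another.

For the classical Hegselmann--Krause model on the line, the worst-case freezing time is polynomial in the number of agents; see \cite{WH} for a quadratic lower bound and \cite{cubic} for the sharp cubic one. For attractive mean field dynamics on spheres, exponential convergence from regular densities is known in certain parameter regimes \cite{MP,CLPR}. As in those works, we use a density bound to empty the neighborhood of a repelling point. Towers of exponentials occur in Chazelle's analysis of flocking \cite{Ch}, through the same principle that a quantity exponentially small in one waiting time sets the next. The height of his tower is logarithmic in the number of birds, whereas ours grows without bound along a single orbit. Our estimates at the disappearance of a pocket are crude versions of the classical slow passage through a fold, cf.~\cite{KS}. We know of no earlier tower-type lower bound for \eqref{eq:system} or for a continuum bounded confidence model.

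After fixing notation, we study the dynamics near a critical fixed point in Section \ref{sec:local}. Section \ref{sec:asymptotic} establishes the rate of convergence, and Section \ref{sec:grid} treats discretization. Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation and assumptions}

We write $W_1$ for the Wasserstein distance and set $\psi=\varphi'$.

\begin{assumption}\label{as:kernel}
The kernel $\varphi\in C^\infty(\R)$ is even and vanishes outside $(-r,r)$, with $\psi>0$ on $(0,r)$ and $\psi'(0)>0$. The horizon satisfies $0<t<1/(L+\lambda)$, where $L=\max|\psi'|$ and $\lambda=\max(-\psi')$.
\end{assumption}

By \cite[Theorem 2.1]{GMMN}, the equilibrium $E(m)$ then exists and is unique for each probability measure $m$ with finite first moment, and a player at $x$ moves to the unique solution $y$ of $y+t(\psi*E(m))(y)=x$. This is the only result we import. Put
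\[
v_k=-\psi*m_k,\qquad B_k(y)=y-tv_k(y).
\]
A \emph{player} is any sequence with $x_{k-1}=B_k(x_k)$, whether or not it starts in the support of $m_0$, and $x_k$ is its position \emph{in round $k$}. We have $0<1-tL\le B_k'\le1+tL$, so players keep their order. Since $\psi$ is odd, the mean of $m_k$ is constant.

Subtracting the equations for two players in two games gives
$(1-t\lambda)|y-\tilde y|\le|x-\tilde x|+tLW_1(E(m),E(\tilde m))$.
Integrating against an optimal coupling yields the first of the following estimates, with $\Lambda=(1-t\lambda-tL)^{-1}$. The second holds because $\psi$ and $\psi'$ are Lipschitz.
\begin{equation}\label{eq:lip}
W_1(E(m),E(\tilde m))\le\Lambda W_1(m,\tilde m),\qquad
\|\psi*m-\psi*\tilde m\|_{C^1}\le CW_1(m,\tilde m).
\end{equation}

Our second assumption says that, at some gap $D$, a pocket is about to appear as the gap widens.

\begin{assumption}[Fold condition]\label{as:fold}
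There are $a,b>0$ with $a+2b=1$, and $D>r$, such that
\[
V(u)=b\psi(D-u)-a\psi(u)
\]
has exactly two zeros $p<q$ in $(0,D)$, and
\[
V'(p)>0,\qquad V'(q)=0<V''(q),\qquad\psi'(D-q)<0.
\]
\end{assumption}

Thus $V<0$ on $(0,p)$ and $V>0$ on $(p,q)\cup(q,D)$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the data in these two assumptions and may change from line to line.

\section{Dynamics near a critical fixed point}\label{sec:local}

We first check that the fold condition holds for a familiar kernel. We then describe how players move when the population is close to three clusters at the critical distance.

\subsection{Truncated Gaussians}

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,1)$ and $\chi=1$ on $[1,\infty)$.

\begin{proposition}\label{prop:gauss}
For every $r>1$ and all sufficiently small $\omega>0$, the compactly supported kernel with
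\[
\varphi'(x)=xe^{-x^2/2}\,\chi\Big(\frac{r-|x|}{\omega}\Big)
\]
satisfies Assumptions \ref{as:kernel} and \ref{as:fold}, for every $0<t<1/(L+\lambda)$.
\end{proposition}

\begin{proof}
Only the fold condition needs proof. Let $\psi_0(x)=xe^{-x^2/2}$. For $0<q<1$ put $D=q+1/q$ and $\ell(u)=\log\psi_0(D-u)-\log\psi_0(u)$. Then
\[
\ell'(u)=\frac{D(u-q)(1/q-u)}{u(D-u)}.
\]
So $\ell$ has a nondegenerate local minimum at $q$, increases on $(q,1/q)$ and decreases elsewhere. When $q=1/r$ we have $D>r$ and $\ell(r)>\ell(q)$. Fix $q$ slightly larger than $1/r$, so that both inequalities persist. Then $D-r<q$, and $\ell>\ell(q)$ on $[D-r,r]\setminus\{q\}$. Choose $a/b=e^{\ell(q)}$ and $\omega<r-1/q$.

We have $V<0$ on $(0,D-r]$ and $V>0$ on $[r,D)$. In between, $V=a\psi\cdot(e^H-1)$, where
\[
H(u)=\ell(u)-\ell(q)+\log\chi\Big(\frac{u-D+r}{\omega}\Big)-\log\chi\Big(\frac{r-u}{\omega}\Big).
\]
On $[D-r+\omega,r)$ we have $H\ge\ell-\ell(q)$, with equality near $q$. Hence $q$ is the only zero there, and $V'(q)=0<V''(q)$.

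On $(D-r,D-r+\omega)$ the last term vanishes, and $H$ passes from $-\infty$ to a positive value. At a zero, the remaining cutoff equals $e^{\ell(q)-\ell(u)}$, which stays in a compact subset of $(0,1)$ as $\omega\to0$. Its logarithmic derivative is therefore of order $1/\omega$, so $H'>0$ at every such zero when $\omega$ is small. There is thus exactly one zero $p$ in this interval, and $V'(p)>0$. Finally, $\psi'(D-q)=\psi_0'(1/q)<0$.
\end{proof}

\begin{remark}\label{rem:ift}
Under Assumption \ref{as:fold}, the Jacobian determinant of $(V(q),V'(q))$ with respect to $(q,D)$ is $-b\psi'(D-q)V''(q)\ne0$. By the implicit function theorem, a small change of the masses or of the kernel can be compensated by a small change of $(q,D)$. The simple zeros of $V$ at $0$, $p$ and $D$ persist as well. Hence the fold condition is $C^3$-open among kernels with the same $r$ that satisfy Assumption \ref{as:kernel}.
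\end{remark}

\subsection{General properties of nearby orbits}

From now on both assumptions are in force. Let
\[
m^*=b\delta_{-D}+a\delta_0+b\delta_D,\qquad v^*=-\psi*m^*.
\]
Then $E(m^*)=m^*$. The field $v^*$ is odd, equals $V$ on $[0,D]$, and vanishes with negative derivative at $0$ and $\pm D$.

The \emph{cores} $K_-,K_0,K_+$ are the closed intervals of radius $\eta$ about $-D,0,D$. We fix $\eta>0$ so small that
\begin{itemize}
\item $D-2\eta>r$, $\eta<p<q-2\eta$ and $q+2\eta<D-\eta$;
\item $(v^*)'<0$ on the cores;
\item $V''(u)>0$, $\psi'(D-u)<0$ and $\psi(D-u)>0$ for $|u-q|\le2\eta$.
\end{itemize}
In particular, players in different cores do not interact. Define the right \emph{corridor}, \emph{source} and \emph{neck} by
\[
\Gamma_+=(\eta,D-\eta),\qquad U_+=[\eta,q-\eta],\qquad N_+=[q-\eta,q+\eta],
\]
and let $\Gamma_-,U_-,N_-$ be their reflections. Write $g_\pm(k)=m_k(\Gamma_\pm)$. The \emph{ends} $z_-(k)$ and $z_+(k)$ are the least and greatest points of the support of $m_k$; they are themselves players. Statements about the right side have mirror images, which we use freely.

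The first lemma measures how quickly a repelling region drains.

\begin{lemma}\label{lem:drain}
Let $\alpha\le\alpha'<\beta'\le\beta\le\alpha+D$ and $0<\sigma\le1$. Suppose that for $k<j\le l$,
\[
v_j\le-\sigma\text{ on }[\alpha,\alpha'],\qquad v_j'\ge\sigma\text{ on }[\alpha',\beta'],\qquad v_j\ge\sigma\text{ on }[\beta',\beta].
\]
Then the players in $[\alpha,\beta]$ in round $l$ occupied, in round $k$, a subinterval of $[\alpha,\beta]$ of length at most $Ce^{-t\sigma(l-k)}$.
\end{lemma}

\begin{proof}
Each $B_j$ is increasing and maps $[\alpha',\beta']$ into itself with Lipschitz constant at most $1-t\sigma$. It moves every other point of $[\alpha,\beta]$ at least $t\sigma$ in the direction of this interval, and by monotonicity not beyond it. After $n=\lceil D/(t\sigma)\rceil$ backward steps, all points are therefore in $[\alpha',\beta']$. The final length is at most $De^{-t\sigma(l-k-n)}$, a bound that holds trivially if $l-k<n$. Since $t\sigma n\le D+t$, the claim follows.
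\end{proof}

\begin{lemma}\label{lem:regular}
There are $\delta,\kappa,C_0>0$ with the following property. Call round $k$ \emph{regular} if $W_1(m_k,m^*)\le\delta$, and suppose $z_\pm(0)\in K_\pm$. As long as all rounds are regular:
\begin{enumerate}
\item[(a)] No player leaves a core, and distances within a core are multiplied by at most $e^{-\kappa}$ in each round. No player enters $\Gamma_+$, so $g_+$ is nonincreasing.
\item[(b)] The players in $U_+$ in round $k$ started in a subinterval of $U_+$ of length at most $Ce^{-\kappa k}$.
\item[(c)] Let $0<\sigma\le1$ and $l-k\ge C_0/\sigma$. If $v_j\ge\sigma$ on $N_+$ for $k<j\le l$, then every player in $\Gamma_+$ in round $l$ was in $U_+$ in round $k$.
\item[(d)] For $k\ge1$ and $0\le n\le k$,
\[
c\,m_k(N_+)\le z_+(k-1)-z_+(k)\le C\big(e^{-\kappa n}+g_+(k-n)\big).
\]
\item[(e)] Suppose that in some round three groups of players, one in each core, have diameters at most $2\epsilon$ and total mass at least $1-3\epsilon$. Then in each later round $k$ their members move by at most $C\epsilon$, and $W_1(m_k,m_{k-1})\le C\epsilon$.
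\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:lip} we can choose $\delta$ so that the following hold in regular rounds. The field $v_k$ points strictly into each core at its endpoints, and $v_k'\le-c$ on the cores. We have $v_k\ge c$ on $[q+\eta,D-\eta]$. The hypotheses of Lemma \ref{lem:drain} hold on $U_+$, with a fixed $\sigma$ and a fixed interval $[\alpha',\beta']$ about $p$.

It follows that $B_k(K_i)\supset K_i$, that $B_k'\ge1+tc$ on $K_i$, and that $B_k(\Gamma_+)\subset\Gamma_+$. This gives (a), and Lemma \ref{lem:drain} gives (b). In (c), each $B_j$ moves the points of $\Gamma_+\setminus U_+$ to the left by at least $t\min(\sigma,c)$, and it maps $U_+$ into itself.

For (d), write
\[
z_+(k-1)-z_+(k)=t\int\psi(z_+(k)-x)\,dm_k(x).
\]
The integrand is nonnegative on the support and at least $c$ on $N_+$, which gives the lower bound. For the upper bound, classify players by their position in round $k-n$. Those in $K_+$ are now within $2\eta e^{-\kappa n}$ of $z_+(k)$. Those in $\Gamma_+$ have mass $g_+(k-n)$. The others remain in $(-\infty,\eta]$ and contribute nothing.

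In (e), the groups do not expand and do not interact with one another, so $|v_k|\le C\epsilon$ on each of them. The remaining players have mass at most $3\epsilon$ and bounded speed.
\end{proof}

\subsection{Stability under a density bound}

Call $m_0$ \emph{$\epsilon$-concentrated} if it is supported in $[-D-\epsilon,D+\epsilon]$ and gives masses at least $b-\epsilon$, $a-\epsilon$, $b-\epsilon$ to the intervals of radius $\epsilon$ about $-D,0,D$.

\begin{proposition}\label{prop:stable}
For every sufficiently small $\gamma>0$ there is $\epsilon>0$ such that, if $m_0$ is $\epsilon$-concentrated and has density at most $1$ on $\Gamma_\pm$, then all rounds are regular and
\[
W_1(m_k,m^*)+|z_+(k)-D|+|z_-(k)+D|\le C\gamma\qquad\text{for all }k.
\]
\end{proposition}

\begin{proof}
Take $\epsilon\le\gamma$, and put $\Delta_\pm(k)=D\mp z_\pm(k)$ and $\gamma'=(1+\frac a{2b})\gamma$. While rounds are regular, Lemma \ref{lem:regular} shows that $\Delta_\pm$ increase from values in $[-\epsilon,\epsilon]$ by at most $C\epsilon$ per round, and that the three initial groups keep diameter at most $2\epsilon$. Since the mean is $O(\epsilon)$, we obtain
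\begin{equation}\label{eq:three}
W_1\big(m_k,\ b\delta_{z_-(k)}+a\delta_{z(k)}+b\delta_{z_+(k)}\big)\le C\epsilon,\qquad
z(k)=\tfrac ba\big(\Delta_+(k)-\Delta_-(k)\big).
\end{equation}
It therefore suffices to prove by induction that round $k$ is regular and $\Delta_\pm(k)\le\gamma'$. Suppose this holds before round $k$. By \eqref{eq:three} and \eqref{eq:lip}, round $k$ is regular if $\gamma$ is small, and hence $\Delta_\pm(k)\le\gamma'+C\epsilon$.

Suppose $\Delta_+(k)>\gamma$, and let $k_0$ be the first round with $\Delta_+>\gamma$. For $k_0\le j\le k$,
\[
z_+(j)-z(j)=D-\big(1+\tfrac ba\big)\Delta_+(j)+\tfrac ba\Delta_-(j)\le D-\tfrac\gamma2+C\epsilon.
\]
Since $V(u)\ge0$ and $\psi'(D-u)\le-c$ for $|u-q|\le2\eta$, estimates \eqref{eq:three} and \eqref{eq:lip} give $v_j\ge c\gamma$ on $N_+$ once $\epsilon$ is small. By Lemma \ref{lem:regular}(b,c) and the density bound, $g_+(j)\le C_\gamma e^{-\kappa(j-k_0)}$ in these rounds, with $C_\gamma$ independent of $\epsilon$. Part (d) with $n=\lfloor(j-k_0)/2\rfloor$ now gives, after enlarging $C_\gamma$,
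\[
\Delta_+(k)\le\gamma+C\epsilon+\sum_{l\ge1}\min\big(C\epsilon,\ C_\gamma e^{-\kappa l/2}\big).
\]
The right side tends to $\gamma$ as $\epsilon\to0$, so it is at most $\gamma'$ for a choice of $\epsilon$ independent of $k$. The same argument applies to $\Delta_-$.
\end{proof}

\section{Asymptotic behavior of positive densities}\label{sec:asymptotic}

We now define the set $\mathcal U$ and follow its orbits for all time. We reduce the state to two numbers, analyze one pull, and then iterate.

\subsection{The initial populations}

Let $T_0$ be a large even integer and $I=[-D,D+T_0^{-1/4}]$. Let $\mathcal U$ consist of the continuous probability densities $\rho$ on $I$ such that, with $m_0=\rho\,dx$,
\begin{enumerate}
\item[(U1)] $\rho>e^{-2T_0}$ on $I$, and $\rho<1$ on the closures of $\Gamma_\pm$;
\item[(U2)] the intervals of radius $T_0^{-2}$ about $-D$, $0$ and $D+T_0^{-1/4}$ have masses greater than $b-T_0^{-2}$, $a-T_0^{-2}$ and $b-T_0^{-2}$, respectively;
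\item[(U3)] $m_0([q-\eta,q-\eta/2])>T_0^{-2}$ and $m_0(\Gamma_-)<e^{-T_0}$.
\end{enumerate}
These conditions are open in the uniform norm. For a smooth example, add to the constant $2e^{-2T_0}$ a fixed bump supported in $[q-\eta,q-\eta/2]$, scaled to have mass $2T_0^{-2}$. Put the remaining mass in three narrow bumps whose masses fall short of $b,a,b$ by equal amounts.

Fix $\rho\in\mathcal U$. The constants $c,C$ remain independent of $T_0$ and $\rho$, and we enlarge $T_0$ finitely many times. By Proposition \ref{prop:stable}, taking $T_0$ large makes $W_1(m_k,m^*)$ and $|z_\pm(k)\mp D|$ as small as we wish, uniformly in $k$. In particular we arrange that
\begin{equation}\label{eq:margin}
W_1(m_k,m^*)\le\delta/(2\Lambda)\qquad\text{for all }k.
\end{equation}
The density of $m_k$ satisfies $\rho_k=(\rho_{k-1}\circ B_k)B_k'$. From (U1) and Lemma \ref{lem:regular}(a,b) we get
\begin{equation}\label{eq:density}
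e^{-Ck}\le\rho_k\le e^{Ck}\ \text{ on }\Gamma_\pm,\qquad m_k(U_\pm)\le Ce^{-\kappa k}\qquad(k\ge T_0).
\end{equation}
By Lemma \ref{lem:regular}(d), the ends converge monotonically and $\sum_km_k(N_\pm)<\infty$. Every player in $\Gamma_+$ was in $U_+\cup N_+$ a bounded number of rounds earlier, because $v_k\ge c$ on the rest of the corridor. Hence $g_\pm(k)\to0$, and the increasing limits
\[
a_i=\lim_{k\to\infty}m_k(K_i),\qquad i\in\{-,0,+\},
\]
sum to $1$. By (U2), $(a_-,a_0,a_+)=(b,a,b)+O(T_0^{-2})$.

Define $z_0(k)$ by requiring that $\nu_k=\sum_ia_i\delta_{z_i(k)}$ have the same mean as $m_k$, and put $w_k=W_1(m_k,\nu_k)$. Suppose three groups of players have diameters $O(\epsilon)$ and masses $a_i+O(\epsilon)$, and the outer groups contain the ends. Comparing means puts the middle group within $O(\epsilon)$ of $z_0(k)$, so $w_k=O(\epsilon)$. Apply this to the groups in (U2), and to the groups that occupy the cores in round $k-n$. We obtain
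\begin{equation}\label{eq:w}
w_k\le CT_0^{-2},\qquad w_k\le C\big(e^{-\kappa n}+g_+(k-n)+g_-(k-n)\big)\quad(0\le n\le k).
\end{equation}
Thus $m_k$ converges to $m_\infty=\sum_ia_i\delta_{z_i(\infty)}$. Since $\psi*\nu_k$ vanishes at $z_\pm(k)$, estimate \eqref{eq:lip} also gives
\begin{equation}\label{eq:speed}
|z_i(k)-z_i(k-1)|\le Cw_k,\qquad i\in\{-,0,+\}.
\end{equation}

\subsection{Slacks and pockets}

By Remark \ref{rem:ift}, for $i=\pm$ there are $q_i=q+O(T_0^{-2})$ and $D_i=D+O(T_0^{-2})$ such that $a_i\psi(D_i-u)-a_0\psi(u)$ has a double zero at $u=q_i$. The \emph{slack} on side $i$ is the excess of the gap over its critical width:
\[
s_i(k)=|z_i(k)-z_0(k)|-D_i.
\]
Both slacks, and $z_0(k)$, are uniformly small when $T_0$ is large. If the ends move inward by distances $d_+,d_-\ge0$ over some period, conservation of the mean shows that $s_i$ changes by exactly
\begin{equation}\label{eq:slack}
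-\Big(1+\frac{a_i}{a_0}\Big)d_i+\frac{a_{-i}}{a_0}\,d_{-i}.
\end{equation}
So when only end $i$ moves, the opposite side gains the fraction
\[
\theta_i=\frac{a_i}{a_0+a_i}
\]
of the slack lost on side $i$.

Set $f_+(k)=z_0(k)+q_+$, and define the right \emph{pocket} by $P_+(k)=[q-\eta,f_+(k)]$. The left pocket is $P_-(k)=[z_0(k)-q_-,-q+\eta]$. On $N_+$ we have
\[
-(\psi*\nu_k)(x)=a_+\psi\big(D_++s_+(k)-u\big)-a_0\psi(u),\qquad u=x-z_0(k).
\]
Taylor's theorem, our choice of $\eta$, and \eqref{eq:lip} therefore give, for $x=f_+(k)+y\in N_+$,
\begin{equation}\label{eq:fold}
v_k(x)=A_1y^2-A_2s_+(k)+O(w_k),\qquad v_k'(x)=A_3y+O\big(|s_+(k)|+w_k\big).
\end{equation}
The coefficients $A_1,A_2,A_3$ depend on $x$ and $k$ but lie in $[c,C]$.

\begin{lemma}\label{lem:pocket}
There is a constant $C_1$ such that, if $s_+(k)\ge C_1w_k$, every player in $P_+(k-1)$ in round $k-1$ is in $P_+(k)$ in round $k$.
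\end{lemma}

\begin{proof}
We have $B_k(q-\eta)<q-\eta$. By \eqref{eq:fold} and \eqref{eq:speed},
\[
B_k(f_+(k))\ge f_+(k-1)+cs_+(k)-Cw_k\ge f_+(k-1).
\]
Hence $B_k(P_+(k))\supset P_+(k-1)$.
\end{proof}

\subsection{One pull}

The next definition describes the state at the beginning of a pull.

\begin{definition}
An even round $T\ge T_0$ is \emph{loaded on side $i\in\{+,-\}$} if
\begin{enumerate}
\item[(L1)] $m_T(P_i(T))\ge T^{-2}$ and $g_i(T/2)\le4T^{-2}$;
\item[(L2)] $g_{-i}(T/2)\le e^{-\sqrt T}$;
\item[(L3)] $s_i(T)\ge T^{-1/3}$ and $|s_{-i}(T)|\le\frac12\theta_is_i(T)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:pull}
If $T$ is loaded on side $i$, there is a round $T'$, loaded on side $-i$, such that
\[
e^{\sqrt T/2}\le T'\le e^{T^4},\qquad s_i(T')=O(1/T),\qquad s_{-i}(T')=s_{-i}(T)+\theta_is_i(T)+O(1/T).
\]
\end{proposition}

\begin{proof}
The estimates above are symmetric in the two sides, so we take $i=+$. Put
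\[
\xi=T^{-3/2},\qquad\zeta=e^{-\sqrt T/3}.
\]
Use \eqref{eq:w} and Lemma \ref{lem:regular}(d) with $n=T/2$. They show that in every round $k\ge T$ we have $w_k\le CT^{-2}$, and that the left end moves by at most $Ce^{-\sqrt T}$. Let $\tau\le\infty$ be the supremum of the rounds $k\ge T$ with $z_-(k)-z_-(T)\le\zeta$. Then $\tau\ge T^6$, and \eqref{eq:slack} gives
\begin{equation}\label{eq:mono}
s_+(l)\le s_+(k)+C\zeta\qquad(T\le k\le l\le\tau).
\end{equation}

\step1 \emph{There is a round $k_2$ with $T\le k_2\le CT^2$ and $s_+(k_2)<-\xi$.}

Call the players in $P_+(T)$ in round $T$ the \emph{mediators}. If they all lie in $N_+$ in a round $k>T$, then (L1), Lemma \ref{lem:regular}(d) and \eqref{eq:slack} give
\begin{equation}\label{eq:pull}
s_+(k)\le s_+(k-1)-cT^{-2}.
\end{equation}
By Lemma \ref{lem:pocket}, they stay in the pocket as long as $s_+\ge\xi$. This initial run of rounds therefore ends at some $k_1\le CT^2$. In round $k_1$ the mediators are in $P_+(k_1)$, and $s_+(k_1+1)<\xi$.

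Let $n=\lfloor T^{2/3}\rfloor$, and suppose that $s_+(k)\ge-\xi$ for $k_1<k\le k_1+n$. For a constant $M$ to be chosen, consider the moving barrier
\[
\beta_k=f_+(k)+M\xi(k-k_1).
\]
For large $T$ we have $(M\xi n)^2\le M^2T^{-5/3}\le\xi$. So $\beta_k\in N_+$, and \eqref{eq:fold} gives $v_k(\beta_k)\le C\xi$, with $C$ independent of $M$. Using \eqref{eq:speed}, we find
\[
B_k(\beta_k)\ge\beta_{k-1}+(M-C)\xi\ge\beta_{k-1}
\]
once $M$ is fixed large enough. The mediators thus remain in $[q-\eta,\beta_k]\subset N_+$ during these $n$ rounds. Then \eqref{eq:pull} gives $s_+(k_1+n)\le\xi-c(n-1)T^{-2}<-\xi$, a contradiction.

\step2 \emph{The right corridor empties, and its slack stops close to zero.}

By \eqref{eq:mono} and \eqref{eq:fold},
\begin{equation}\label{eq:open}
s_+(k)\le-\xi/2\quad\text{and}\quad v_k\ge c\xi\ \text{ on }N_+\qquad(k_2\le k\le\tau).
\end{equation}
Lemma \ref{lem:regular}(c), applied between rounds $\lceil k/2\rceil$ and $k$, and \eqref{eq:density} give
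\begin{equation}\label{eq:empty}
g_+(k)\le Ce^{-\kappa k/2}\qquad(T^3/2\le k\le\tau).
\end{equation}
By Lemma \ref{lem:regular}(d) with $n=\lfloor k/2\rfloor$, the right end moves by at most $Ce^{-\kappa k/4}$ in each round $k\in[T^3,\tau]$. Together with \eqref{eq:w} and the definition of $\tau$, this shows that
\begin{equation}\label{eq:frozen}
w_k\le\zeta,\qquad z_j(k)=z_j(T^3)+O(\zeta)\qquad(T^3\le k\le\tau,\ j\in\{-,0,+\}).
\end{equation}

We claim that $s_+(T^3)\ge-C/T$. We may suppose that $s_+$ falls below $-1/T$ in $[T,T^3]$, for the first time in round $k_3$. From then until $\tau$, \eqref{eq:mono} and \eqref{eq:fold} give $v_k\ge c/T$ on $N_+$. By Lemma \ref{lem:regular}(c) and \eqref{eq:density}, we have $g_+(k_4)\le Ce^{-\kappa T}$ for some $k_4\in[k_3,k_3+CT]$. In each round from $k_3$ to $k_4+T$, the right end moves by at most $CT^{-2}$, by \eqref{eq:speed}. In each later round it moves by at most $Ce^{-\kappa T}$, by Lemma \ref{lem:regular}(d) with $n=T$. Its total movement from round $k_3-1$ to round $T^3$ is thus $O(1/T)$, and the claim follows from \eqref{eq:slack}.

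Consequently $s_+(T^3)=O(1/T)$. By \eqref{eq:slack} and (L3),
\begin{equation}\label{eq:new}
s':=s_-(T^3)=s_-(T)+\theta_+s_+(T)+O(1/T)\ge cT^{-1/3}.
\end{equation}

\step3 \emph{The mass $\mu=m_{T^4}(P_-(T^4))$ satisfies}
\begin{equation}\label{eq:mu}
e^{-CT^3}\le\mu\le e^{-\sqrt T},\qquad g_-(T^4)\le2\mu.
\end{equation}

By \eqref{eq:frozen}, \eqref{eq:new} and Lemma \ref{lem:pocket}, the mass of the left pocket is nondecreasing on $[T^3,\tau]$. In round $T^3$ it is at least $e^{-CT^3}$, by \eqref{eq:density}. This and (L2) prove the two bounds on $\mu$.

For the last bound, reflect the line so that the left corridor becomes $(\eta,D-\eta)$, and write its pocket in round $T^4$ as $[q-\eta,\alpha]$. Let $\alpha'=\alpha+c_1\sqrt{s'}$, where $c_1$ is a small constant. For $T^3<k\le T^4$, estimates \eqref{eq:fold} and \eqref{eq:frozen} give
\begin{align*}
v_k&\le Cc_1^2s'-cs'+C\zeta&&\text{on }[\alpha,\alpha'],\\
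v_k'&\ge cc_1\sqrt{s'}-Cs'-C\zeta&&\text{on }[\alpha',q+\eta].
\end{align*}
Also $v_k\ge c$ on $[q+\eta,D-\eta]$. Choose $c_1$ first and then $T_0$, recalling that $s'$ and $\zeta/s'$ are small when $T_0$ is large. Lemma \ref{lem:drain} then applies on $[\alpha,D-\eta]$ with $\sigma=cs'$. By \eqref{eq:density} and \eqref{eq:new},
\[
m_{T^4}([\alpha,D-\eta])\le C\exp\big(CT^3-cT^{11/3}\big).
\]
The source has mass at most $Ce^{-\kappa T^4}$ in this round. Both quantities are less than $\mu/2$ for large $T$, which proves \eqref{eq:mu}.

\step4 \emph{Choice of $T'$.}

Let $T'$ be the least even integer with $T'\ge\mu^{-1/2}$. Then $(T')^{-2}\le\mu\le2(T')^{-2}$, and \eqref{eq:mu} gives $e^{\sqrt T/2}\le T'\le e^{T^4}$. After round $T^6$, Lemma \ref{lem:regular}(d) with $n=T^4$ shows that the left end moves by at most $C(e^{-\kappa T^4}+2\mu)\le C\mu$ per round. Hence
\[
z_-(T')-z_-(T)\le CT^6e^{-\sqrt T}+C\sqrt\mu\le\zeta,
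\]
that is, $T'\le\tau$.

The formulas for $s_\pm(T')$ now follow from Step 2. They give $s_-(T')\ge cT^{-1/3}$ and $s_+(T')=O(1/T)$, which imply (L3) for $T'$ on the left side. Step 3 gives $m_{T'}(P_-(T'))\ge\mu$ and $g_-(T'/2)\le2\mu$, which imply (L1). Finally, \eqref{eq:empty} gives $g_+(T'/2)\le Ce^{-\kappa T'/4}\le e^{-\sqrt{T'}}$, which is (L2).
\end{proof}

\subsection{The rate of convergence}

Iterating Proposition \ref{prop:pull} gives our main result.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:kernel} and \ref{as:fold} hold, and let the even integer $T_0$ be sufficiently large. There is $C_*$, depending on $T_0$, such that for every initial density in $\mathcal U$ the orbit \eqref{eq:system} converges to a fixed point $m_\infty$ consisting of three clusters, with masses $a_-,a_0,a_+>0$ and gaps greater than $r$, and
\[
C_*^{-1}\theta^{\log^*k}\le W_1(m_k,m_\infty)\le C_*\theta^{\log^*k}\quad(k\ge1),\qquad
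\theta=\sqrt{\frac{a_+a_-}{(a_0+a_+)(a_0+a_-)}}.
\]
\end{theorem}

\begin{proof}
\step1 \emph{Round $T_0$ is loaded on the right.}

By (U2) we have $z_0(0)=O(T_0^{-2})$, so $s_+(0)=T_0^{-1/4}+O(T_0^{-2})$ and $s_-(0)=O(T_0^{-2})$. By \eqref{eq:w} and \eqref{eq:speed},
\[
s_+(k)=T_0^{-1/4}+O(1/T_0),\qquad s_-(k)=O(1/T_0)\qquad(0\le k\le T_0).
\]
This gives (L3). By Lemma \ref{lem:pocket}, the players starting in $[q-\eta,q-\eta/2]$ stay in the pocket through round $T_0$. Since $g_+(0)\le3T_0^{-2}$, conditions (L1) and (L2) follow from (U3).

\step2 \emph{The times grow as a tower and the slacks decay geometrically.}

Proposition \ref{prop:pull} yields rounds $T_0<T_1<\cdots$, loaded on alternating sides $i_0=+,\ i_1=-,\dots$ Its bounds imply $T_{n+1}^{1/4}\ge\exp(T_n^{1/4})$ and $T_{n+1}^5\le\exp(T_n^5)$. So $T_n$ lies between the $n$-fold iterated exponentials of $T_0^{1/4}$ and of $T_0^5$, and
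\begin{equation}\label{eq:tower}
n\le\log^*T_n\le n+\log^*(T_0^5).
\end{equation}

Put $S_n=s_{i_n}(T_n)$ and $T_{-1}=T_0$. The other slack in round $T_n$ is $O(1/T_{n-1})$, and therefore
\[
S_{n+1}=\theta_{i_n}S_n+O(1/T_{n-1}).
\]
Let $\Theta_n=\prod_{l<n}\theta_{i_l}$, so that $\Theta_n\asymp\theta^n$. Since $T_{n+1}\ge T_n^2$ and $\theta\ge c$, we have
\[
\sum_{n\ge0}\frac1{\theta^nT_{n-1}}\le\frac C{T_0}.
\]
Dividing the recursion by $\Theta_{n+1}$ and summing gives $S_n/\Theta_n=T_0^{-1/4}+O(1/T_0)$. Thus
\begin{equation}\label{eq:S}
S_n\asymp T_0^{-1/4}\theta^n,\qquad1/T_{n-1}\le CT_0^{-3/4}S_n.
\end{equation}
In particular both slacks tend to zero. The gaps of $m_\infty$ are therefore $D_\pm>r$, and $m_\infty$ is a fixed point.

\step3 \emph{The slacks measure the distance to the limit.}

The remaining distances $R_\pm(k)=|z_\pm(k)-z_\pm(\infty)|$ are nonincreasing. Applying \eqref{eq:slack} between $k$ and $\infty$ and solving the two linear equations, we find
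\[
R_i(k)=(a_0+a_{-i})s_i(k)+a_{-i}s_{-i}(k).
\]
By \eqref{eq:S}, both $R_+(T_n)$ and $R_-(T_n)$ are comparable to $S_n$. By monotonicity,
\begin{equation}\label{eq:R}
R_\pm(k)\asymp S_n\qquad(T_n\le k\le T_{n+1}).
\end{equation}
In these rounds $W_1(\nu_k,m_\infty)=\sum_ia_i|z_i(k)-z_i(\infty)|\asymp S_n$. On the other hand, $w_k\le CT_n^{-2}$, while $S_n\ge T_n^{-1/3}$. Hence $W_1(m_k,m_\infty)\asymp S_n$. For $k\le T_0$, Step 1 gives the same conclusion with $S_0$. The theorem now follows from \eqref{eq:tower} and \eqref{eq:S}.
\end{proof}

\begin{remark}
If $k(\epsilon)$ is the first round with $W_1(m_k,m_\infty)\le\epsilon$, then as $\epsilon\to0$ the quantity $\log^*k(\epsilon)$ differs from $\log(1/\epsilon)/\log(1/\theta)$ by a bounded amount. Also $\theta=b/(a+b)+O(T_0^{-2})$. In Proposition \ref{prop:gauss}, the ratio $a/b=\psi_0(1/q)/\psi_0(q)$ is small when $r$ is large and $q$ is near $1/r$. So $\theta$ can be made arbitrarily close to $1$.
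\end{remark}

\section{Computation of the limit on a grid}\label{sec:grid}

Let $m_0^h$ be obtained from $m_0$ by rounding every opinion to the nearest point of $h\mathbb Z$, and let $m_k^h=E^k(m_0^h)$. This is a weighted population on $O(1/h)$ evenly spaced points, as in the simulations of \cite{GMMN}. For any fixed number of rounds, \eqref{eq:lip} gives an error of order $h$. We show that the final clusters are approximated far less well, even if $E$ is evaluated exactly and any number of rounds is allowed.

\begin{theorem}\label{thm:grid}
In the setting of Theorem \ref{thm:rate}, after enlarging $C_*$, the following holds. For every initial density in $\mathcal U$ and every $\bar h\in(0,1]$ there is $h\in(0,\bar h]$ such that
\[
W_1(m_k^h,m_\infty)\ge C_*^{-1}\theta^{\log^*(1/\bar h)}\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Let $n$ be the least even index with $T:=T_n\ge1/\bar h$. Then $T$ is loaded on the right, and $n\le\log^*(1/\bar h)+2$ by \eqref{eq:tower}. In view of \eqref{eq:S}, it is enough to bound the error below by $cS_n$. We use $\xi$ and $\zeta$ from the proof of Proposition \ref{prop:pull}, and consider meshes in
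\[
J=\big[e^{-T^4},\ (q/\eta)e^{-T^4}\big]\subset(0,\bar h].
\]

\step1 \emph{Each such grid follows the true orbit through round $T^6$.}

By \eqref{eq:lip}, $W_1(m_k^h,m_k)\le\Lambda^{T^3}h\le\zeta$ for $k\le T^3$. By \eqref{eq:frozen}, $m_{T^3}^h$ is within $2\zeta$ of $\nu_{T^3}$. So all but $2\sqrt\zeta$ of its mass lies within $\sqrt\zeta$ of the three atoms of $\nu_{T^3}$. Lemma \ref{lem:regular}(e) now gives
\begin{equation}\label{eq:shadow}
W_1(m_k^h,\nu_{T^3})\le CT^6\sqrt\zeta\qquad(T^3\le k\le T^6).
\end{equation}
Here we argue by induction on $k$: the bound in round $k-1$, together with \eqref{eq:margin} and \eqref{eq:lip}, makes round $k$ regular.

Since $S_n\ge T^{-1/3}$, these errors are much smaller than $S_n$. Step 3 of the proof of Theorem \ref{thm:rate} therefore gives $W_1(m_k^h,m_\infty)\ge cS_n$ for $k\le T^6$. Moreover, by \eqref{eq:open} in round $T^3$, \eqref{eq:frozen} and \eqref{eq:shadow}, the velocity field of the grid population is at least $c\xi$ on $N_+$ for $T^3\le k\le T^6$.

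\step2 \emph{For some $h\in J$, the right corridor is empty in round $T^6$.}

For $j\in\mathbb Z$, let $J_j$ be the set of $h\in J$ for which the player starting at $jh$ lies in $U_+$ in round $T^5$ of the discretized game. Since $m_0$ has a density, $h\mapsto m_0^h$ is continuous in $W_1$. Hence each $J_j$ is closed.

By Lemma \ref{lem:regular}(b), the players in $U_+$ in round $T^5$ started in a subinterval of $U_+$ of length at most $Ce^{-\kappa T^5}<h$. So the sets $J_j$ are pairwise disjoint, and only finitely many are nonempty. None equals $J$, because $jh\in[\eta,q-\eta]$ cannot hold at both endpoints of $J$. As $J$ is connected, some $h\in J$ belongs to no $J_j$. For this $h$, Step 1 and Lemma \ref{lem:regular}(c) give $m_{T^6}^h(\Gamma_+)=0$.

\step3 \emph{For this $h$, the right cluster misses all later pulls.}

Suppose two consecutive atoms $x<x'$ move in one round to $y<y'$, and put $d=y'-y$. The sign of $\psi$ and the bound $\psi(u)\le L(r-u)_+$ for $u\ge0$ give
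\[
x'-x\le d+tL(r-d)_+.
\]
Since $tL<1$, the inequality $x'-x\ge r$ forces $d\ge r$. The two sides then do not interact, so $y\le x$, $y'\ge x'$, and each side keeps its mean.

Apply this to the atoms on either side of the empty corridor. With $\phi(x)=(x-D/2)_+$, it follows that $\int\phi\,dm_k^h$ is constant for $k\ge T^6$. Since $\phi$ is $1$-Lipschitz, \eqref{eq:shadow} and \eqref{eq:R} give, for these $k$,
\[
W_1(m_k^h,m_\infty)\ge\int\phi\,d(m_k^h-m_\infty)\ge a_+R_+(T^3)-CT^6\sqrt\zeta\ge cS_n.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Smoothness, positivity of the density and strict separation of the limiting clusters do not together give any rate for \eqref{eq:system} better than $\theta^{\log^*k}$. Under the fold condition this rate is attained on an open set, so restricting to a dense class of continuous densities does not help. We end with the limits of these results.

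\subsection{Other kernels and populations}

We make no claim for kernels that fail the fold condition, and we have not verified that condition for the bump function used in the simulations of \cite{GMMN}. Our densities are close to three clusters, and we do not know whether a uniform density can enter the same regime. Theorem \ref{thm:grid} produces a bad mesh below each prescribed size, but does not say that every mesh is bad. It is also open whether configurations with more clusters can converge still more slowly on an open set.

\subsection{Opinion dynamics}

In our example the three parties look settled for enormous stretches of time. Yet each later shift in their positions is caused by a minority far smaller than the shift itself, and a grid that loses this minority loses the shift. It would be useful to have a criterion, checkable from a simulation, that distinguishes such a pause from the end of the process. The presence of a degenerate critical point of the cost between two clusters is a natural warning sign.

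\end{document}
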